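# A tolerance threshold for the multiobjective set covering problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Weerasena and Wiecek give a polynomial-time algorithm that approximates, in every objective, the weak Pareto point of the multiobjective set covering problem (MOSCP) selected by a weight vector. Their tolerance depends on the number $m$ of items, the weights, and the ranges of the costs. This study determines the best polynomial-time tolerance for these data, up to a factor $1+o(1)$ as $m\to\infty$. It is assumed that $\mathrm P\ne\mathrm{NP}$, that the number $p$ of objectives is fixed, and that the ratio $\Delta_q$ of the largest to the smallest cost in each objective $q$ is $m^{o(1)}$. An algorithm and a matching lower bound are given for every positively homogeneous, polynomial-time computable tolerance function. For equal weights and a common cost range of ratio $\Delta$, the best factor is $\frac{1+(p-1)\Delta}{p}\ln m$. For two objectives with fixed weights and ranges, it is $\frac12(1+\sqrt{\Delta_1\Delta_2})\ln m$, whatever the weights. The lower bound holds even when the point to be approximated is unique.

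**Keywords** Tolerance function · Hardness of approximation · Set covering · Max-ordering · Pareto point

## 1 Introduction

A multiobjective combinatorial optimization problem usually has many Pareto points, and a decision maker often singles out one of them by choosing weights. When the problem is NP-hard, the selected point has to be approximated. This paper asks how accurately that can be done for the multiobjective set covering problem (MOSCP), in which $m$ items are to be covered by sets that carry $p$ costs each.

For one objective the answer is known. Chvátal [6] shows that the greedy algorithm has the factor $H_m=1+\frac12+\dots+\frac1m$. Dinur and Steurer [7], completing the work of Lund and Yannakakis [12], Feige [8] and Moshkovitz [13], show that the factor $(1-\varepsilon)\ln m$ is NP-hard to achieve.

For several objectives, most studies follow Papadimitriou and Yannakakis [16] and approximate the whole Pareto set by a list of solutions. Glaßer et al. [9] and Bazgan et al. [2] obtain such lists from weighted sums. Büsing et al. [4] relate them to approximating the optimal value of reference point problems and treat set covering by linear programming. Vanderpooten et al. [18] measure the quality of a list by a tolerance function. These results do not produce one cover that is close to a prescribed point in every objective. A list contains such a cover without identifying it, and a cover with a good scalarized value may be poor in an objective that does not determine that value.

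Weerasena and Wiecek [19] obtain a guarantee of this stronger kind. For a weight vector $\lambda$, their greedy algorithm returns a cover that approximates every optimal outcome of the weighted-max-ordering problem componentwise. The factor is $1+\ln m$ times a coefficient that grows with the ratios of the costs and of the weights. Their experiments give much smaller errors, and they regard the factor as very conservative. To our knowledge, the only published hardness bound that applies is the bound $(1-\varepsilon)\ln m$ inherited from one objective.

The objective of this paper is to close this gap. For fixed $p$ and each homogeneous, efficiently computable tolerance function, we define a geometric coefficient $\Gamma$ from the weights, the cost ranges and $\ln m$. For large $m$, the factor $(1+\varepsilon)\Gamma\ln m$ is attainable in polynomial time (Theorem 1). If the cost ratios are $m^{o(1)}$, the factor $(1-\varepsilon)\Gamma\ln m$ is not attainable unless $\mathrm P=\mathrm{NP}$ (Theorem 2). For equal weights and a common cost range of integer ratio, it follows that the leading term of the bound in [19] can be improved only by a factor less than $p/(p-1)$. For other data the possible improvement is arbitrarily large, and it cannot be obtained from a better analysis of the greedy algorithm (Theorem 4).

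The paper is arranged in five sections. The problem and the known results we use are stated in Sect. 2. The algorithm and the lower bound are derived in Sect. 3. In Sect. 4 the threshold is evaluated and compared with the greedy algorithm, and Sect. 5 discusses its scope.

## 2 Problem formulation

An instance of the MOSCP consists of a set $E$ of $m$ items and subsets $S_1,\dots,S_n$, not necessarily distinct, whose union is $E$. The set $S_j$ has a positive rational cost vector $c_j=(c_j^1,\dots,c_j^p)$. The number $p\ge2$ is fixed throughout. A *fractional cover* is a vector $x\ge0$ with $\sum_{j:\,e\in S_j}x_j\ge1$ for all $e\in E$. A *cover* is a fractional cover in $\{0,1\}^n$, and $X$ is the set of covers. The *outcome* of $x$ is $z(x)=\sum_jx_jc_j$. Inequalities between vectors are componentwise.

For a positive rational weight vector $\lambda$, put $\|y\|=\max_q\lambda_qy_q$. The weighted-max-ordering problem is

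$$\min\{\|z(x)\|:\ x\in X\}.\tag{2.1}$$

Its optimal outcomes are weak Pareto points. If there is only one optimal outcome, it is a Pareto point.

*Example 1* Take one item, two sets with costs $(1,100)$ and $(100,1)$, and equal weights. Both outcomes are optimal, and no cover approximates both within a factor below $100$. To exclude lower bounds caused by such ties, we prove hardness for instances with a unique optimal outcome.

### 2.1 Preliminaries and basic definitions

The cost vectors lie in a rational box $B=\prod_q[a_q,b_q]$ with $0<a_q\le b_q$. We put

$$\Delta_q=b_q/a_q,\qquad \Delta=\max_q\Delta_q,\qquad \operatorname{cone}B=\{tu:\ t>0,\ u\in B\}.$$

For rational $\eta\in(0,1)$, the grid $B_\eta$ consists of the vectors whose $q$th coordinate has the form $\min\{b_q,a_q(1+\eta)^i\}$ with an integer $i\ge0$. Every $u\in B$ satisfies $u\le u'\le(1+\eta)u$ for some $u'\in B_\eta$. For fixed $\eta$, the grid can be listed in polynomial time. We write $[k]=\{1,\dots,k\}$.

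**Definition 1** A map $\tau$ of the positive orthant of $\mathbb R^p$ into itself is a *tolerance function* [18, 19] if $y\le\tau(y)$ for all $y$, and $y\le y'$ implies $\tau(y)\le\tau(y')$. It is *homogeneous* if $\tau(ty)=t\tau(y)$ for all $t>0$.

We fix a homogeneous tolerance function $\tau$ that takes rational values at rational points and can be evaluated in polynomial time. We seek the smallest $\alpha$ for which a deterministic polynomial-time algorithm can return a cover $\bar x$ with

$$z(\bar x)\le\alpha\,\tau(z(x^*))\quad\text{for every optimal solution }x^*\text{ of (2.1)}.\tag{2.2}$$

*Example 2* The choice $\tau(y)=y$ gives the guarantee studied in [19]. The choice $\tau(y)=(\rho_1y_1,\dots,\rho_py_p)$ with $\rho_q\ge1$ allows a different error in each objective.

### 2.2 Known results

The first result is the bound to be improved, stated with the natural logarithm.

**Proposition 1** [19, Theorem 1] *For $\tau(y)=y$, the algorithm of Weerasena and Wiecek satisfies (2.2) with*

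$$\alpha=(1+\ln m)\frac{\delta}{\lambda_{\min}},\qquad\delta=\max_{q\ne r}\lambda_r\lceil b_r/a_q\rceil,\qquad \lambda_{\min}=\min_q\lambda_q .$$

A *label cover instance* consists of a bipartite multigraph with left vertices $V$, right vertices $W$ and edges $F$, a label set $\Sigma$, and a partial map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. A labeling $\sigma:V\cup W\to\Sigma$ satisfies $f=(v,w)$ if $\pi_f(\sigma(v))=\sigma(w)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

**Proposition 2** (Dinur and Steurer [7]) *There is a constant $c$ with the following property. From a CNF formula $\varphi$ of length at most $N$, where $N\ge4$, one can construct in time polynomial in $N$ a label cover instance with at most $N^c$ edges and at most $N^c$ labels. Its value is $1$ if $\varphi$ is satisfiable and at most $(\ln N)^{-3}$ otherwise.*

To obtain this form, use [7, Corollary 1.4] to produce an instance whose size and number of labels are at most $2^x\le N^{O(1)}$, with $x\ge2$, and whose value is $1$ or at most $x^{-14}$. Repeat it $k=\lceil(\log_2N)/x\rceil$ times in parallel. The size and number of labels become at most $2^xN$. By [7, Corollary 1.3], the smaller value becomes at most $(4x^{-14})^{k/4}\le x^{-3k}\le(kx)^{-3}\le(\ln N)^{-3}$.

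A map $\chi$ *avoids* a partial map $\psi$ if the two differ at every point of the domain of $\psi$. The next result is a version of the anti-universal sets of Naor et al. [14]. We include a proof by their method.

**Proposition 3** *Fix $d\ge2$. Given a nonempty finite set $\Omega$ and an integer $M\ge3$, one can construct in time $e^{O(M)}|\Omega|^{O(1)}$ a family $\mathcal H$ of at most $|\Omega|^2e^{M/(d-1)+O(\ln^2M)}$ maps $\Omega\to[d]$ such that every partial map $\Omega\to[d]$ defined on at most $M$ points is avoided by a member of $\mathcal H$.*

*Proof* Put $t=\lceil\ln M\rceil$ and $r=\lceil M/t\rceil$. There are at most $(dM^2+1)^r=e^{O(M)}$ partial maps $[M^2]\to[d]$ defined on at most $r$ points. A uniformly random map avoids each with probability at least $(1-1/d)^r$. Using conditional expectations, repeatedly choose a map that avoids at least this fraction of those not yet avoided. This gives a family $\mathcal H_0$ of $O(M)(1-1/d)^{-r}$ maps such that each of these partial maps is avoided by one of them.

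Universal hashing [5] gives at most $4|\Omega|^2$ maps $\Omega\to[M^2]$ such that any two distinct points collide under at most a fraction $M^{-2}$ of them. Hence every set of at most $M$ points is mapped injectively by one of them. The range $[M^2]$ can then be split into $t$ intervals, each containing at most $r$ image points.

Let $\mathcal H$ consist of all maps obtained by choosing a hash map, a splitting into $t$ intervals, and a member of $\mathcal H_0$ to apply on each interval. This family has the required property. Its size is at most $4|\Omega|^2(M^2+1)^t|\mathcal H_0|^t$. The bound follows from $rt\le M+t$ and $(1-1/d)^{-1}\le e^{1/(d-1)}$. $\square$

## 3 Approximating a prescribed Pareto point of the MOSCP

### 3.1 The compromise coefficient

An algorithm may be unable to tell which of several outcomes is optimal in (2.1). It must then serve all of them at once. For each objective $q$ only the most demanding outcome $y^q$ matters, and a compromise is obtained by mixing $y^1,\dots,y^p$. Rounding a mixture loses a factor of about $\ln m$. An outcome can therefore be ruled out if its norm exceeds that of a mixture by more than this factor. This leads to the following definition.

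**Definition 2** A *configuration* is a tuple $Y=(y^1,\dots,y^p)$ of points of $\operatorname{cone}B$. Put

$$\mu(Y)=\min_{y\in\operatorname{conv}Y}\|y\|,\qquad \omega(Y)=\frac{\max_q\|y^q\|}{\mu(Y)},\qquad \gamma(Y)=\min_{y\in\operatorname{conv}Y}\max_q\frac{y_q}{\tau_q(y^q)}.$$

For $R\ge1$, the *compromise coefficient* of $B$, $\lambda$ and $\tau$ is

$$\Gamma(R)=\sup\{\gamma(Y):\ \omega(Y)\le R\}.$$

For rational $Y$, the numbers $\mu$, $\omega$ and $\gamma$ are computable by linear programming. Multiplying all points by one positive number changes neither $\omega$ nor $\gamma$. Also $0<\Gamma(R)\le\Delta$. Indeed, if $y^q=t_qu^q$ with $u^q\in B$ and $t_r$ is the smallest multiplier, then $y^r\le\Delta y^q$ for all $q$.

**Lemma 1**

1. *If two configurations satisfy $y^q\le\tilde y^q\le\theta y^q$ for all $q$, then $\gamma(\tilde Y)\ge\gamma(Y)/\theta$ and $\omega(\tilde Y)\le\theta\,\omega(Y)$.*
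2. *If $p<R\le R'$, then $\Gamma(R)\le\Gamma(R')\le\frac{R'}{R-p}\Gamma(R)$.*

*Proof* Each convex combination of $\tilde Y$ is at least the corresponding combination of $Y$. Moreover, $\tau(\tilde y^q)\le\theta\tau(y^q)$ and $\|\tilde y^q\|\le\theta\|y^q\|$. This proves part 1.

In part 2 the first inequality is immediate. For the second, let $\omega(Y)\le R'$ and scale $Y$ so that $\max_q\|y^q\|=1$. Put $\theta=R'/(R-p)$ and $\tilde y^q=\min\{\theta,1/\|y^q\|\}\,y^q$. Consider a convex combination $y=\sum_qw_q\tilde y^q$. If some point of norm $1$ has weight at least $1/R$, then $\|y\|\ge1/R$. Otherwise the points with $\tilde y^q=\theta y^q$ have total weight at least $1-p/R$, and

$$\|y\|\ge(1-p/R)\,\theta\,\mu(Y)\ge(1-p/R)\,\theta/R'=1/R.$$

Thus $\omega(\tilde Y)\le R$, and part 1 gives $\gamma(Y)\le\theta\,\Gamma(R)$. $\square$

### 3.2 Algorithm

The algorithm uses three standard devices: a geometric grid [16], the exclusion of sets that exceed a guessed outcome [11], and derandomized rounding [17]. Combining solutions that are good for separate objectives is also an established idea; see, for example, Bazgan et al. [1].

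Fix a rational $\eta\in(0,1)$ and put $\ell=\lceil\ln3m\rceil$. A vector $y=ku$ with $k\in[n]$ and $u\in B_\eta$ is a *candidate* if there is a fractional cover $x$ such that $z(x)\le y$ and $c_j\le y$ whenever $x_j>0$. All candidates, together with such fractional covers, are found by solving polynomially many linear programs.

**Lemma 2** *Let $\ell>3p^2/\eta^3$. Given a rational convex combination $y$ of $p$ candidates, one can find in polynomial time a cover $\bar x$ with $z(\bar x)\le(1+\eta)^2\ell\,y$.*

*Proof* Delete the terms of the combination whose weights are below $\eta/(2p)$, and rescale the other weights to sum to $1$. The new combination $y'$ satisfies $y'\le y/(1-\eta/2)\le(1+\eta)y$. The same combination of the associated fractional covers is a fractional cover $x$ with $z(x)\le y'$, and $c_j\le(2p/\eta)y'$ whenever $x_j>0$.

Select each $S_j$ independently with probability $\min\{1,\ell x_j\}$. Let $U$ be the number of uncovered items and $Z$ the total cost vector. Then

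$$\mathbb EU\le me^{-\ell}\le\tfrac13,\qquad \mathbb EZ_q\le\ell y'_q,\qquad \operatorname{Var}Z_q\le\ell\sum_jx_j(c_j^q)^2\le\frac{2p\ell}{\eta}(y'_q)^2.$$

Hence the random variable

$$\Psi=U+\sum_q\left(\frac{Z_q-\mathbb EZ_q}{\eta\ell y'_q}\right)^2$$

has expectation at most $\frac13+2p^2/(\eta^3\ell)<1$. Its conditional expectation, given any partial selection, is computable in polynomial time. Deciding on the sets one at a time without increasing it, we reach a selection with $\Psi<1$. This selection has $U=0$ and $Z\le(1+\eta)\ell y'$. $\square$

---

**Algorithm 1** Compromise algorithm for the MOSCP

1. *Input:* an instance of the MOSCP, $B$ and $\lambda$.
2. Compute all candidates and put $R=(1+\eta)^3\ell$.
3. Let $\mu_0$ be the minimum of $\mu(Y)$ over all $p$-tuples $Y$ of candidates. Discard every candidate $y$ with $\|y\|>R\mu_0$.
4. For each $q$, choose a remaining candidate $y^q$ that minimizes $\tau_q$. Put $Y=(y^1,\dots,y^p)$.
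5. Find a point $y\in\operatorname{conv}Y$ that attains $\gamma(Y)$.
6. *Return:* the cover $\bar x$ obtained from $y$ by Lemma 2.

---

**Theorem 1** *For every $\varepsilon>0$ there are $\eta$ and $m_0$, depending only on $p$ and $\varepsilon$, such that the following holds. On all instances with $m\ge m_0$, Algorithm 1 runs in polynomial time and satisfies (2.2) with*

$$\alpha=(1+\varepsilon)\,\Gamma(\ln m)\ln m.$$

*Proof* The running time is polynomial because $p$ and $\eta$ are fixed. Let $x^*$ be optimal in (2.1), let it use $k$ sets, and put $y^*=z(x^*)$. Rounding $y^*/k\in B$ up to the grid gives a vector $\hat y\in kB_\eta$ with $y^*\le\hat y\le(1+\eta)y^*$. The cover $x^*$ shows that $\hat y$ is a candidate.

By Lemma 2, some cover has an outcome of norm at most $(1+\eta)^2\ell\mu_0$. Hence $\|\hat y\|\le(1+\eta)\|y^*\|\le R\mu_0$, and $\hat y$ is not discarded. Consequently $\tau_q(y^q)\le\tau_q(\hat y)\le(1+\eta)\tau_q(y^*)$ for all $q$.

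The configuration in step 4 has $\mu(Y)\ge\mu_0$, so $\omega(Y)\le R$. Lemmas 2 and 1 give

$$z_q(\bar x)\le(1+\eta)^2\ell\,\Gamma(R)\,\tau_q(y^q)\le R\,\Gamma(R)\,\tau_q(y^*)\le\frac{R^2}{\ln m-p}\,\Gamma(\ln m)\,\tau_q(y^*).$$

The last fraction equals $((1+\eta)^6+o(1))\ln m$. It suffices to choose $\eta$ with $(1+\eta)^6<1+\varepsilon$. $\square$

### 3.3 Lower bound

We first place $p$ covering instances on one set of items in such a way that they cannot help one another. The gadget is that of Feige [8] and Moshkovitz [13]. Here all $p$ formulas share one copy of the family $\mathcal H$, which preserves the leading constant in front of $\ln m$. In this subsection $L=\lfloor\ln m\rfloor$.

**Lemma 3** *For every rational $\eta\in(0,1)$ there is $\kappa>0$ such that the following holds for all large $m$. Let $\varphi_1,\dots,\varphi_p$ be CNF formulas of length at most $m^\kappa$, and let $k_1,\dots,k_p\le m^\kappa$ be positive integers. In time polynomial in $m$ one can construct an integer $K\ge1$ and indexed families $\mathcal S_1,\dots,\mathcal S_p$ of subsets of an $m$-element set $E$ with these properties.*

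*(a) If $\varphi_q$ is satisfiable, then some $k_qK$ members of $\mathcal S_q$ cover $E$.*

*(b) Suppose that a cover of $E$ consists of $\nu_qk_qK$ members of $\mathcal S_q$ for $q\in[p]$, and that $\nu_q<1$ whenever $\varphi_q$ is satisfiable. Then $\sum_q\nu_q\ge(1-\eta)L$.*

*Proof* **Construction.** Choose a constant $d\ge2$ with $(1-\eta/2)d/(d-1)\le1-\eta/4$, and put $M=\lceil d(1-\eta/2)L\rceil$. Apply Proposition 2 to each $\varphi_q$ with $N=\lfloor m^\kappa\rfloor$. Let $F_q$ and $\Sigma_q$ be the edges and labels of the resulting instance, and delete its isolated vertices. Put $K=\prod_q|F_q|$.

Give each left vertex $v$ of instance $q$ exactly $\deg(v)\,k_qK/|F_q|$ *copies*. Instance $q$ then has $k_qK$ copies in total. A *query* is a pair $(f,\zeta)$, where $f$ is an edge and $\zeta$ is a copy of its left end. A *test of type $q$* is a $d$-tuple of queries of instance $q$ whose edges have the same right end. Repetitions are allowed.

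Let $\mathcal H$ be given by Proposition 3 for $M$ and $\Omega=\{(q,\beta):q\in[p],\ \beta\in\Sigma_q\}$. The items are the tuples $(T_1,\dots,T_p,\chi)$, where $T_q$ is a test of type $q$ and $\chi\in\mathcal H$. The family $\mathcal S_q$ has a set $S(\zeta,\beta)$ for each copy $\zeta$ in instance $q$ and each $\beta\in\Sigma_q$. This set contains $(T_1,\dots,T_p,\chi)$ if and only if, for some $i\in[d]$ and some edge $f$,

$$\text{the }i\text{th query of }T_q\text{ is }(f,\zeta),\quad\pi_f(\beta)\text{ is defined},\quad\text{and}\quad\chi(q,\pi_f(\beta))=i.$$

The number of items is at most $N^{c'}m^{1-\eta/4+o(1)}$, where $c'$ depends only on $p$, $d$ and $c$. Choose a rational $\kappa$ with $0<\kappa<\eta/(4c')$. For large $m$ there are then at most $m$ items, and we duplicate one item until there are exactly $m$. Since $M=O(\ln m)$, the construction takes polynomial time.

**Property (a).** Let $\sigma$ satisfy all edges of instance $q$. Select $S(\zeta,\sigma(v))$ for every copy $\zeta$ of every left vertex $v$. Given an item, let $w$ be the common right end in $T_q$, put $i=\chi(q,\sigma(w))$, and let $(f,\zeta)$ be the $i$th query of $T_q$. The set selected for $\zeta$ contains the item.

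**Property (b).** Suppose that $\sum_q\nu_q<(1-\eta)L$. We exhibit an uncovered item. Let $\Lambda(\zeta)$ be the list of labels $\beta$ for which $S(\zeta,\beta)$ is selected. The average length of a list in instance $q$ is $\nu_q$.

If $\varphi_q$ is satisfiable, then $\nu_q<1$, so some copy has an empty list. Let $T_q$ consist of one query of this copy, repeated $d$ times.

If $\varphi_q$ is unsatisfiable, choose $T_q$ at random. Pick a right vertex with probability proportional to its degree. Then, $d$ times independently, pick a uniform incident edge and a uniform copy of its left end. In each position the edge is uniform in $F_q$, and the copy is uniform among all $k_qK$ copies.

The total length of the lists in all $pd$ positions has expectation less than $d(1-\eta)L$. By Markov's inequality, it is at most $M$ with probability at least

$$1-\frac{1-\eta}{1-\eta/2}\ge\frac\eta2.\tag{3.1}$$

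Say that queries $(f,\zeta)$ and $(f',\zeta')$ *collide* if both lists have length at most $M$ and $\pi_f(\Lambda(\zeta))\cap\pi_{f'}(\Lambda(\zeta'))\ne\emptyset$. For unsatisfiable $\varphi_q$, let $P$ be the probability that the queries in two given distinct positions of $T_q$ collide.

To bound $P$, label the vertices of instance $q$ independently. A left vertex $v$ picks a uniform copy $\zeta_v$ and takes a uniform label from its list. A right vertex $w$ picks a uniform incident edge $f'$, a uniform copy $\zeta'$ of its left end, and a uniform $\beta\in\Lambda(\zeta')$, and takes the label $\pi_{f'}(\beta)$. Undefined choices are replaced by an arbitrary label. For a uniform edge $f=(v,w)$, the queries $(f,\zeta_v)$ and $(f',\zeta')$ are distributed as two distinct positions of $T_q$. Given that they collide, $f$ is satisfied with probability at least $M^{-2}$. Proposition 2 therefore gives $P\le M^2(\ln N)^{-3}$.

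The probability of a collision within any of the tests is thus at most $pd^2M^2(\ln N)^{-3}=O(1/\ln m)$. By (3.1), for large $m$ there are tests $T_1,\dots,T_p$ that have no collisions and whose lists have total length at most $M$.

Define $\psi(q,\beta)=i$ whenever the $i$th query $(f,\zeta)$ of $T_q$ satisfies $\beta\in\pi_f(\Lambda(\zeta))$. Since there are no collisions, $\psi$ is a well-defined partial map on at most $M$ points. Some $\chi\in\mathcal H$ avoids $\psi$. The item $(T_1,\dots,T_p,\chi)$ lies in no selected set, which is a contradiction. $\square$

We can now prove the main result. The idea is that a cover better than the threshold must still fail to serve one of $p$ possible optima, and so reveals that this one is not the true optimum. The final step turns such information into a decision procedure by the left-set technique of Ogiwara and Watanabe [15]; see also Beigel et al. [3].

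**Theorem 2** *Let a box $B=B_m$ and a weight vector $\lambda=\lambda_m$ be computable in time polynomial in $m$, and suppose that $\Delta=m^{o(1)}$. In particular, $B$ and $\lambda$ may be arbitrary fixed data. Let $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm satisfies (2.2) with*

$$\alpha=(1-\varepsilon)\,\Gamma(\ln m)\ln m$$

*for all sufficiently large $m$ and all instances with $m$ items and costs in $B$. This remains true if the guarantee is required only when (2.1) has a unique optimal outcome.*

*Proof* Suppose that such an algorithm $\mathcal A$ exists. Fix a rational $\eta\in(0,1)$ with $(1-\eta)^7>1-\varepsilon$, take $\kappa$ from Lemma 3, and let $m$ be large. Put $R=(1-\eta)^3L$.

**Step 1: a nearly extremal configuration.** Call a configuration *discrete* if

- $y^q=k_qu^q$ for all $q$, with $u^q\in B_\eta$ and integers $1\le k_q\le2p\Delta L/\eta$;
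- the norms $\|y^1\|,\dots,\|y^p\|$ are distinct;
- $\omega(Y)\le(1+\eta)^2R$.

Start with a configuration that has $\omega\le R$ and $\gamma\ge(1-\eta)\Gamma(R)$. Write its points as $t_qv^q$ with $v^q\in B$. Since $t_q\|v^q\|\le Rt_r\|v^r\|\le R\Delta t_r\|v^q\|$, we have $t_q\le R\Delta t_r$ for all $q,r$. Scale so that $\min_qt_q=p/\eta$. Round each $v^q$ up to $u^q\in B_\eta$. The interval $[t_q,t_q+p)$ contains $p$ integers, so we can choose $k_q$ from it, successively, to make the norms $\|k_qu^q\|$ distinct.

Each coordinate grows by a factor between $1$ and $(1+\eta)^2$. By Lemma 1 the result is a discrete configuration, and

$$\gamma\ge(1-\eta)^3\,\Gamma(R)\ge(1-\eta)^3\,\frac{R-p}{\ln m}\,\Gamma(\ln m).$$

There are $m^{o(1)}$ choices of the $k_q$ and $u^q$, so a discrete configuration $Y$ with the largest $\gamma$ can be found in polynomial time. For large $m$ it satisfies $k_q\le m^\kappa$ for all $q$, and

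$$\max_q\|y^q\|<(1-\eta)L\,\mu(Y),\qquad(1-\eta)L\,\gamma(Y)>\alpha.\tag{3.2}$$

**Step 2: the instance and its optimum.** Given formulas $\varphi_1,\dots,\varphi_p$ of length at most $m^\kappa$, apply Lemma 3 and give each member of $\mathcal S_q$ the cost vector $u^q$. In the notation of Lemma 3(b), a cover has the outcome $K\sum_q\nu_qy^q$.

Suppose that some formula is satisfiable. Among the indices of satisfiable formulas, let $q^*$ minimize $\|y^q\|$. We claim that $Ky^{q^*}$ is the unique optimal outcome. It is attained by Lemma 3(a). For an arbitrary cover there are two cases.

*Case 1* Some satisfiable $\varphi_q$ has $\nu_q\ge1$. The outcome is then at least $Ky^q$. All the vectors $y^r$ are positive and have distinct norms. Hence the outcome either equals $Ky^{q^*}$ or has a larger norm.

*Case 2* Every satisfiable $\varphi_q$ has $\nu_q<1$. By Lemma 3(b) and (3.2), the norm of the outcome is at least $K(1-\eta)L\,\mu(Y)>K\|y^{q^*}\|$.

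This proves the claim.

**Step 3: excluding one index.** We describe a polynomial-time procedure that either correctly reports that some $\varphi_q$ is satisfiable, or returns an index. The returned index differs from $q^*$ whenever $q^*$ exists.

Run $\mathcal A$ on the instance of Step 2. If it does not produce a cover within its time bound, then no formula is satisfiable, and we return any index. Otherwise let $\bar x$ be the cover and put $\nu=\sum_q\nu_q$. If $\nu<(1-\eta)L$, then Lemma 3(b) shows that some formula is satisfiable, and we report this.

In the remaining case, $z(\bar x)=K\nu y$ with $y\in\operatorname{conv}Y$. By the definition of $\gamma$, some index $q$ has $y_q\ge\gamma(Y)\tau_q(y^q)$. Return this index. By (3.2),

$$z_q(\bar x)\ge(1-\eta)L\,\gamma(Y)\,\tau_q(Ky^q)>\alpha\,\tau_q(Ky^q).$$

The guarantee of $\mathcal A$ and Step 2 imply that $q\ne q^*$.

**Step 4: deciding satisfiability.** Given a CNF formula $\varphi$, choose $m$ polynomial in its length and large enough for Steps 1–3 to apply to all restrictions of $\varphi$. We maintain a list of assignments to the first $i$ variables, starting with the empty assignment. The invariant is that, if $\varphi$ is satisfiable, the list contains a prefix of its lexicographically first satisfying assignment.

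To pass from $i$ to $i+1$, replace every entry by its two extensions. While the list has at least $p$ entries, choose $p$ of them. Assign them to the indices $q$ so that their lexicographic order agrees with the increasing order of $\|y^q\|$. Let $\varphi_q$ be the corresponding restriction of $\varphi$, and apply Step 3. If satisfiability is reported, accept. Otherwise delete the entry with the returned index.

If the prefix in the invariant is among the chosen entries, then every earlier entry gives an unsatisfiable restriction. Its index is therefore $q^*$, and it is not deleted. At most $p$ calls are made for each variable. At the end we test the remaining complete assignments, of which there are fewer than $p$. This decides satisfiability in polynomial time. $\square$

## 4 Evaluation of the threshold

Under the assumptions of Theorem 2, the best attainable factor is $(1+o(1))\Gamma(\ln m)\ln m$. We call it the *threshold*, and these assumptions are in force whenever the term is used.

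### 4.1 Explicit formulas

The weights drop out once $\ln m\ge\Delta^2$.

**Theorem 3** *Let $s$ range over the nonzero nonnegative vectors, and put*

$$\Gamma_\infty=\sup_s\left(\sum_qs_q\min_{u\in B}\frac{\tau_q(u)}{s^Tu}\right)^{-1}.$$

*Then $\Gamma(R)\le\Gamma_\infty$ for every $R\ge1$ and every $\lambda$, with equality if $R\ge\Delta^2$.*

*Proof* Monotonicity and homogeneity make $\tau$ continuous, so the minima are attained. Denote them by $\phi_q(s)$. The minimax theorem gives

$$\gamma(Y)=\max_s\frac{\min_rs^Ty^r}{\sum_qs_q\tau_q(y^q)}.\tag{4.1}$$

Since $\tau_q(y^q)\ge\phi_q(s)\min_rs^Ty^r$, we obtain $\gamma(Y)\le\Gamma_\infty$.

Conversely, fix $s$, let $u^q$ attain $\phi_q(s)$, and put $y^q=u^q/(s^Tu^q)$. Then (4.1) gives $\gamma(Y)\ge(\sum_qs_q\phi_q(s))^{-1}$. Also $y^q\le\Delta^2y^r$ for all $q,r$, so $\omega(Y)\le\Delta^2$. $\square$

**Corollary 1** *Let $\tau(y)=y$ and $\Delta_1=\dots=\Delta_p=\Delta$. Suppose that either $\ln m\ge\Delta^2$, or all weights are equal and all objectives have the same cost range. Then the threshold is*

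$$(1+o(1))\,\frac{1+(p-1)\Delta}{p}\,\ln m.$$

*Proof* The minimum of $u_q/s^Tu$ is attained at $u_q=a_q$ and $u_r=b_r$ for $r\ne q$. Substituting $t_q=s_qb_q/s^Tb$ gives

$$\frac1{\Gamma_\infty}=\min\left\{\sum_q\frac{t_q}{t_q+\Delta_q(1-t_q)}:\ t\ge0,\ \sum_qt_q=1\right\}.$$

The summands are convex. When the $\Delta_q$ are equal, the minimum is therefore attained at $t_q=1/p$, and $\Gamma_\infty=(1+(p-1)\Delta)/p$. This settles the first case.

In the second case let the common range be $[a,b]$. Let $y^q$ have the entry $a$ in position $q$ and $b$ elsewhere. The mean coordinate of every point of $\operatorname{conv}Y$ is $a\Gamma_\infty\ge b/2$. Hence $\omega(Y)\le2$ and $\gamma(Y)\ge\Gamma_\infty$. $\square$

For integer $\Delta$, the factor of Proposition 1 in the second case is $\Delta(1+\ln m)$. Its leading coefficient is less than $p/(p-1)$ times the optimal one.

For two objectives we can also evaluate the threshold when the weights matter. For any $p$, define

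$$G_q=\max_{u,v\in B}\frac{v_q\|u\|}{u_q\|v\|}=\min\left\{1,\frac{\lambda_qb_q}{\max_{r\ne q}\lambda_ra_r}\right\}\max\left\{1,\frac{\max_{r\ne q}\lambda_rb_r}{\lambda_qa_q}\right\}.\tag{4.2}$$

The maximum is attained at $u_q=a_q$, $v_q=b_q$, and $u_r=b_r$, $v_r=a_r$ for $r\ne q$. For $p=2$, put $D=\Delta_1\Delta_2$. Then $G_1$ is the point of $[1,D]$ nearest to $\lambda_2b_2/(\lambda_1a_1)$, and $G_1G_2=D$.

**Corollary 2** *Let $p=2$, $D>1$ and $\tau(y)=y$, and put $g=\min\{G_1,G_2\}$. Then the threshold is*

$$(1+o(1))\,\frac{D-1}{h+D/h-2}\,\ln m,\qquad h=\min\{\sqrt D,\ g\ln m\}.$$

*For fixed $B$ and $\lambda$, it is $(1+o(1))\frac{1+\sqrt D}{2}\ln m$.*

*Proof* Put $\Phi(t)=(D-1)/(t+D/t-2)$ for $1\le t\le\sqrt D$. The function $\Phi$ increases from $1$ to $(1+\sqrt D)/2$, and $\Phi(t)/t$ decreases. On the segment from $(1,D/t)$ to $(t,1)$, the minimum of the larger coordinate is $\Phi(t)$.

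Given a configuration, divide coordinate $q$ by $y^q_q$. The two points become $(1,A_2)$ and $(A_1,1)$, where

$$A_1=y^2_1/y^1_1,\qquad A_2=y^1_2/y^2_2,\qquad A_1A_2\le D.\tag{4.3}$$

If $\omega(Y)\le R$, then (4.2) gives $A_q\le RG_q$. Thus $t=\min\{A_1,A_2\}$ is at most $\min\{\sqrt D,gR\}$. If $t\le1$, then $\gamma(Y)\le1$. Otherwise, raising the larger of $A_1,A_2$ to $D/t$ shows that $\gamma(Y)\le\Phi(t)$. Hence $\Gamma(R)\le\Phi(\min\{\sqrt D,gR\})$.

For the converse let $R\ge2$, and assume by symmetry that $g=G_1$. Put $u=(a_1,b_2)$, $v=(b_1,a_2)$ and $r=\min\{\sqrt D/g,R-1\}\ge1$. Take $y^1=u/\|u\|$ and $y^2=rv/\|v\|$. For $w\in[0,1]$, the norm of $(1-w)y^1+wy^2$ is at least $\max\{1-w,wr\}\ge r/(r+1)$. Thus $\omega(Y)\le r+1\le R$. Here $A_1=rg$ and $A_2=D/(rg)$, so $\Gamma(R)\ge\Phi(\min\{\sqrt D,g(R-1)\})$.

Since $\Phi(t)/t$ decreases, the two bounds differ by a factor of at most $R/(R-1)$. Take $R=\ln m$. $\square$

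Different errors in the two objectives can be traded against each other as follows.

**Corollary 3** *Let $p=2$, fix $B$, $\lambda$ and rational $\rho_1,\rho_2\ge1$, and assume $\mathrm P\ne\mathrm{NP}$. The following statements are equivalent.*

1. *For every $\varepsilon>0$, some polynomial-time algorithm guarantees $z_q(\bar x)\le(1+\varepsilon)\rho_q(\ln m)z_q(x^*)$ for $q=1,2$, all large $m$, and all optimal $x^*$.*
2. $\sqrt{\rho_1\rho_2}+\sqrt{(\rho_1-1)(\rho_2-1)}\ \ge\ \sqrt{\Delta_1\Delta_2}$.

*Proof* Take $\tau(y)=(\rho_1y_1,\rho_2y_2)$. By Theorems 1–3, statement 1 fails exactly when some configuration has $\gamma(Y)>1$. In the notation (4.3), this means that no point of the segment from $(1,A_2)$ to $(A_1,1)$ is at most $(\rho_1,\rho_2)$. Equivalently, $A_1,A_2>1$ and

$$\frac{\rho_1-1}{A_1-1}+\frac{\rho_2-1}{A_2-1}<1.$$

This holds exactly when some $\xi>0$ satisfies $A_1>\rho_1+(\rho_1-1)\xi$ and $A_2>\rho_2+(\rho_2-1)/\xi$. Every positive pair with $A_1A_2=D$ is realized by multiples of $(a_1,b_2)$ and $(b_1,a_2)$. Hence statement 1 fails exactly when

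$$D>\inf_{\xi>0}\bigl(\rho_1+(\rho_1-1)\xi\bigr)\bigl(\rho_2+(\rho_2-1)/\xi\bigr)=\Bigl(\sqrt{\rho_1\rho_2}+\sqrt{(\rho_1-1)(\rho_2-1)}\Bigr)^2.\qquad\square$$

### 4.2 Comparison with the greedy algorithm

The algorithm of [19] repeatedly selects a set that minimizes $\|c_j\|$ divided by the number of newly covered items. We determine its worst case with a variant of the grid examples that go back to Johnson [10].

**Theorem 4** *The cover $\bar x$ returned by the algorithm of [19] satisfies $z_q(\bar x)\le G_qH_m\,z_q(x^*)$ for every $q$. If $\Delta=m^{o(1)}$, then for each $q$ there are instances with at most $m$ items, costs in $B$, and a unique optimal solution $x^*$ for which $z_q(\bar x)\ge(1-o(1))G_q(\ln m)z_q(x^*)$.*

*Proof* The algorithm is the greedy algorithm for the scalar costs $\|c_j\|$. By [6], $\sum_j\|c_j\|\bar x_j\le H_m\sum_j\|c_j\|x_j^*$. The upper bound follows from

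$$c_j^q\le\|c_j\|\max_{v\in B}\frac{v_q}{\|v\|}\qquad\text{and}\qquad\|c_j\|\le c_j^q\max_{u\in B}\frac{\|u\|}{u_q}.$$

For the lower bound, let $u,v$ attain $G_q$. Arrange the items in $K=\lceil\Delta\ln m\rceil$ columns and $r_0=\lfloor m/K\rfloor$ rows. Each column is a set of cost $u$. Put $\theta=\|v\|/(K\|u\|)$, so that $1/(2\Delta^2\ln m)\le\theta\le1/\ln m$.

Partition the rows into bands as follows. When $r_i>0$ rows remain, band $i$ takes $\lfloor\theta r_i\rfloor+1$ of them. Each band is a set of cost $v$. Let $T$ be the number of bands. We have $r_{i+1}+1/\theta\ge(1-\theta)(r_i+1/\theta)$ and $r_T=0$. Therefore

$$T\theta\ge(1-\theta)\ln(1+\theta r_0)=(1-o(1))\ln m.$$

Suppose that only bands have been selected so far, and let band $i$ be the first unselected one. Its ratio is less than $\|v\|/(K\theta r_i)=\|u\|/r_i$, while each column has at most $r_i$ uncovered items. Hence the algorithm selects another band, and its final outcome is $Tv$.

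Every cover contains all columns or all bands. For large $m$ we have $\|Tv\|=T\theta\|Ku\|>\|Ku\|$, so the columns form the unique optimal solution. The ratio in objective $q$ is $Tv_q/(Ku_q)=T\theta\,G_q$. $\square$

Table 1 compares the three bounds. Its last row uses the ranges and weights reported in [19] for the benchmark instance 2scp11A.

**Table 1** Coefficient of $\ln m$ as $m\to\infty$, for fixed data and $\tau(y)=y$

| Cost ranges | Weights | Bound of [19] | Worst case of the greedy algorithm | Threshold |
|---|---|---|---|---|
| $[1,100]^2$ | equal | 100 | 100 | 50.5 |
| $[1,100]^5$ | equal | 100 | 100 | 80.2 |
| $[1,2]^2$ | $(0.99,0.01)$ | 198 | 4 | 1.5 |
| $[2,100]\times[3,100]$ | $(0.98,0.02)$ | 1666 | 1633.3 | 20.9 |

For two objectives with fixed ranges and sufficiently unequal fixed weights, the coefficient of the greedy algorithm is $D$, while the optimal coefficient is $(1+\sqrt D)/2$. Their ratio is unbounded as $D$ grows.

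## 5 Discussion

For a fixed number of objectives and cost ratios $m^{o(1)}$, we have determined the asymptotically best multiple of each homogeneous, efficiently computable tolerance function, assuming $\mathrm P\ne\mathrm{NP}$. The product of a cost ratio and a logarithm in the tolerance of Weerasena and Wiecek is unavoidable. Their dependence on the weights can be removed, since the threshold does not involve $\lambda$ once $\ln m\ge\Delta^2$.

The results concern the worst case for one cover and one prescribed weight vector. They do not conflict with the small experimental errors in [19], and the lower bound does not apply to algorithms that return a list of covers. Our value of $m_0$ is exponential in $p^2/\varepsilon^3$, so we make no claim about the performance of Algorithm 1 on small instances.

Theorem 1 holds for all cost ratios. Theorem 2 uses $\Delta=m^{o(1)}$ to keep the multiplicities $k_q$ small. The exact threshold for arbitrary weights and larger cost ratios is not settled here, and neither is the case of tolerance functions that are not homogeneous.
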